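# Memorization Wins in Every Architecture: The Optimal Threshold for Max-Margin Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasgow, Wei, Wootters and Ma (2022) showed that near-max-margin two-layer networks learn a high-dimensional XOR problem once a signal-to-noise ratio $\kappa$ passes a threshold, even where uniform convergence fails. Their threshold depends on the activation and can be made arbitrarily small. We determine how far it can be lowered by any choice of architecture. We assume only a fully connected first layer with an $\ell_2$ penalty. The width, depth, activations and penalty on later layers are arbitrary.

If the first layer has biases, the optimal threshold for XOR is exactly $\kappa=2$. Below it, every max-margin network of every architecture depends only on the linear SVM direction and predicts at chance. Above it, a two-unit network generalizes. For $r$-bit parity the optimal threshold is $r(r-1)$. For every finite signal distribution with balanced, centered classes, a semidefinite program gives the optimal threshold for beating chance.

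Without biases the optimal XOR threshold is $0$, but this is fragile. Appending one label-independent coordinate $\pm R$, with $R\ge1$, raises it to exactly $2(1-R^{-2})$. For the networks of Glasgow et al., such a coordinate breaks the generalization guarantee at every $\kappa$ for which they prove generalization without uniform convergence.

## 1 Introduction

A network can fit high-dimensional data by representing the signal or by memorizing the noise. Margin maximization picks whichever mixture has the smaller norm. Glasgow, Wei, Wootters and Ma (2022), henceforth GWWM, analyzed this competition for inputs made of a low-dimensional signal and $d$ junk coordinates of variance $\sigma^2$. With $n$ examples, the outcome is governed by
$$\kappa=\frac{n}{d\sigma^2}.$$

For an XOR signal and bias-free two-layer networks with activation $\max(0,\cdot)^h$, $1<h<2$, they proved an *extremal margin bound*: every network of nearly maximal margin generalizes when $\kappa>2^{1+2/h}-4$. (This is the closed form of their implicitly defined threshold.) Between this threshold and $\kappa=4$ they also showed, following Nagarajan and Kolter (2019), that uniform convergence bounds are vacuous.

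The threshold tends to $0$ as $h\to2$, and it equals $0$ in their linear problem. A positive threshold therefore looks like a defect that a better architecture could remove. Their lower bound cannot address this possibility, because it rests on solving the max-margin problem for one family of networks.

We prove lower bounds that hold for all architectures at once, and we give architectures that match them. Table 1 shows the results for XOR.

| First layer and data | Networks of GWWM | Best over all architectures |
|---|---|---|
| No biases | $2^{1+2/h}-4$ (GWWM) | $0$ (Thm 3.4) |
| No biases, one extra coordinate $\pm R$, $R\ge1$ | at least $4(1-R^{-2})$ (Thm 3.6) | $2(1-R^{-2})$ (Thms 3.4, 3.5) |
| Unpenalized biases | not applicable | $2$ (Thms 3.1, 3.4) |

*Table 1: The value of $\kappa$ above which an extremal margin bound holds for XOR.*

The last row concerns GWWM's own distribution. Its lower bound applies to every exact max-margin network, whereas theirs exhibits one bad network of nearly maximal margin. It extends to every finite signal distribution with balanced, centered classes, again with a matching upper bound (Theorems 3.1 and 3.2).

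The lower bounds do not require solving the max-margin problem. Given a network that fits the data, we take a few of its own hidden representations and build a cheaper first layer that sends every training point to one of them. The later layers are left untouched, so their form does not matter.

### 1.1 Additional Related Work

Weak weight decay selects max-margin homogeneous networks (Wei et al., 2019). Apart from GWWM, the closest lower bound for this inductive bias is due to Ardeshir, Hsu and Sanford (2022). They show that minimum-norm two-layer ReLU interpolants need nearly $d^2$ examples to learn the parity of $d$ bits. That result also concerns one architecture. We know of no earlier threshold that is optimal over architectures.

Low-rank structure is known in particular models. Frei et al. (2022) show that two-layer leaky ReLU networks on nearly orthogonal data have rank at most two at KKT points of the margin problem. Hong and Ling (2024) study neural collapse in shallow ReLU networks, with a penalty on activations in place of first-layer weight decay.

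Xu et al. (2023), Meng et al. (2023) and Glasgow (2023) prove that gradient methods learn versions of XOR. LaBonte and Muthukumar (2026) show that SGD prioritizes a spurious feature correlated with the XOR label. These works concern training trajectories. We study global optima, and our extra coordinate is independent of the label.

We use three existing ideas. The reduction from weights to per-example displacements comes from GWWM. That every example is a support vector when $d\gtrsim n\log n$ was shown by Muthukumar et al. (2021) and Hsu et al. (2021); we prove the version we need. The duality between Euclidean embeddings and quadratic inequalities goes back to Linial, London and Rabinovich (1995), and the use of hypercube edges in such inequalities to Enflo (1969).

## 2 Preliminaries

▶ **Data Distribution.** A *signal distribution* consists of a random vector $z$ with finite support $\mathcal Z$ in the unit ball of $\mathbb R^r$ and a label $y=y(z)\in\{\pm1\}$, such that
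$$\Pr[y=1]=\tfrac12,\qquad \mathbb E[z\mid y]=0.$$
The input is $x=(z,\xi)$, where $\xi$ is independent and uniform on the sphere of radius $\sigma\sqrt d$ in $\mathbb R^d$. The training set $S$ has $n$ independent examples. The test loss is $\mathcal L(f)=\Pr[yf(x)\le0]$.

In the *parity problem*, $r\ge2$, the vector $s$ is uniform on $\{\pm1\}^r$, $z=s/\sqrt r$ and $y=\prod_i s_i$. The case $r=2$ is GWWM's XOR distribution, with their dimension equal to our $d+2$.

*Adding a coin of size $R$* means using the input $x=(z,Rt,\xi)$, where $t$ is an independent uniform sign. The case $R=0$ is the original problem.

▶ **Model.** An *architecture* consists of a width $m$, a set of measurable *heads* $G:\mathbb R^m\to\mathbb R$, and a penalty $\operatorname{pen}(G)\ge0$. A network and its norm are
$$f(x)=G(Wx+b),\qquad N(f)=\|W\|_F^2+\operatorname{pen}(G).$$
In an architecture *with biases*, $b\in\mathbb R^m$ is free. In a *bias-free* architecture, $b=0$. We write $U$ and $V$ for the blocks of $W$ acting on $z$ and $\xi$.

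The head stands for everything after the first linear map. GWWM's networks are bias-free, have $4\mid m$, and use the single unpenalized head
$$G(p)=\sum_{i\le m/2}\phi(p_i)-\sum_{i>m/2}\phi(p_i),\qquad \phi=\max(0,\cdot)^h. \tag{1}$$

### 2.1 Definitions on Margins and Thresholds

**Definition 2.1 (Max-Margin Network).** A network *fits* $S$ if $y_jf(x_j)\ge1$ for all $j$. Let $N^*$ be the infimum of $N$ over fitting networks. We consider architectures with $0<N^*<\infty$. A fitting network is *$\epsilon$-optimal* if $N(f)\le(1+\epsilon)N^*$, and *max-margin* if $N(f)=N^*$.

For the head (1), a network with a $(1-\epsilon')$ fraction of the maximum normalized margin is, after rescaling, $\epsilon$-optimal with $1+\epsilon=(1-\epsilon')^{-2/h}$.

**Definition 2.2 (Optimal Threshold).** Let $\operatorname{val}(\kappa)$ be the minimum of
$$\|U\|_F^2/\kappa+\mathbb E\|q(z)\|^2$$
over all $m$, $U\in\mathbb R^{m\times r}$ and $q:\mathcal Z\to\mathbb R^m$ such that $p(z)=Uz+q(z)$ satisfies $\|p(z)-p(z')\|\ge2$ whenever $y(z)\ne y(z')$. Define
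$$\kappa_\star=\sup\{\kappa:\operatorname{val}(\kappa)=1\}.$$

This is a semidefinite program in the Gram matrix of the columns of $U$ and the values of $q$. Its minimum is attained with $m=r+|\mathcal Z|$. The function $\operatorname{val}$ is nonincreasing. The choice $U=0$, $q=y$, which represents pure memorization, shows that $\operatorname{val}\le1$.

## 3 Main Results

Constants may depend on the signal distribution and on quantities that a statement declares fixed. The constants in Theorems 3.1 and 3.5 do not depend on the architecture.

**Theorem 3.1 (No Architecture with Biases Generalizes below $\kappa_\star$).** Fix a signal distribution and $\kappa_0<\kappa_\star$. There is a constant $c$ such that the following holds with probability at least $1-1/n$ whenever $\kappa\le\kappa_0$, $n\ge c$ and $d\ge cn\log n$. Let $\hat w$ be the unit normal of the hard-margin linear SVM with intercept on $S$. Simultaneously for all architectures with biases:

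1. Every network that fits $S$ satisfies $\|W-W\hat w\hat w^T\|_F^2\le c\,(N(f)-N^*)$. In particular, every max-margin network is a function of $\hat w^Tx$.
2. Every function $f$ of $\hat w^Tx$ has
$$\mathcal L(f)\ge\frac12-c\sqrt{\frac{\log n}{d\sigma^4}}.$$

The bound tends to $1/2$ when $d\sigma^4\gg\log n$. For constant $\kappa$, the theorem therefore gives chance-level loss throughout $n\log n\ll d\ll n^2/\log n$. The architecture may even be chosen after seeing $S$.

The threshold $\kappa_\star$ cannot be raised for any signal distribution.

**Theorem 3.2 (The Threshold Is Attained).** Fix a signal distribution, $\kappa>\kappa_\star$ and $\delta>0$. Consider the architecture with biases that has width $r+|\mathcal Z|$, all $1$-Lipschitz heads with values in $[-1,1]$, and no head penalty. There is a constant $c$ such that if $d\ge cn$, then with probability at least $1-ce^{-n/c}$ every $(1/c)$-optimal network satisfies
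$$\mathbb E[yf(x)]\ge1-\sqrt{\operatorname{val}(\kappa)}-\delta .$$
Hence $\mathcal L(f-\theta)\le\frac12\big(\sqrt{\operatorname{val}(\kappa)}+\delta\big)$ for some $\theta\in[-1,1]$. For small $\delta$ this is less than $1/2$.

**Proposition 3.3 (Values of the Threshold).** Let $\Sigma_\pm=\mathbb E[zz^T\mid y=\pm1]$.

1. The threshold $\kappa_\star$ is finite, and $2/\|\Sigma_++\Sigma_-\|\le\kappa_\star\le2/\|\Sigma_+-\Sigma_-\|$.
2. For the parity problem, $\kappa_\star=r(r-1)$. For XOR, $\kappa_\star=2$.

The bounds in part 1 coincide whenever the two classes lie in orthogonal subspaces.

For parity, a small explicit network has vanishing test loss as soon as the threshold is passed. It has width $r$ and the single unpenalized head
$$G_r(p)=\Big(\prod_{i=1}^r\operatorname{sign}p_i\Big)\min_i|p_i|.$$
For $r=2$ this is the two-unit network $\frac12(|p_1+p_2|-|p_1-p_2|)$. Define
$$\kappa_\star(R)=\max\{0,\ r(r-1)-r/R^2\},\qquad 0\le R\le\infty .$$

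**Theorem 3.4 (Optimal Extremal Margin Bound for Parity).** Use the head $G_r$ on the parity problem, either with biases (in which case put $R=\infty$), or bias-free with a coin of fixed size $R\ge0$. Fix $\kappa>\kappa_\star(R)$. There is a constant $c$ such that if $d\ge cn/\kappa^2$, then with probability at least $1-ce^{-\kappa^2n/c}$ every $(\kappa/c)$-optimal network has
$$\mathcal L(f)\le2r\exp\Big(-\frac{n}{c\,d\sigma^4}\Big).$$
If $R=0$ and $\kappa\le1$, then $c$ depends only on $r$.

**Remark (Biases can cost a polynomial factor).** Take XOR with $\sigma^2=d^{-1/5}$. By Theorem 3.4, the bias-free max-margin network with head $G_2$ generalizes from $d^{3/5}\log d$ examples. By Theorem 3.1, every max-margin network with biases is still at chance with $1.99\,d^{4/5}$ examples.

One might respond by leaving out the biases. The next theorem shows that a single irrelevant coordinate can take their place.

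**Theorem 3.5 (One Coin Defeats Every Bias-Free Architecture).** Take the parity problem with a coin of fixed size $R$, and fix $0<\kappa<\kappa_\star(R)$. There is a constant $c$ such that for $0<\eta\le1/3$ and $d\ge cn/\eta^2$, the following holds with probability at least $1-ce^{-\eta^2n/c}$. Simultaneously for all bias-free architectures:

1. Every network that fits $S$ has $\|U\|_F^2\le c\,\big(N(f)-N^*+\eta\|W\|_F^2\big)$.
2. Some $10\eta$-optimal network has $U=0$, and hence test loss at least $1/2$.

Part 2 rules out an extremal margin bound, in the same sense as GWWM's lower bound. Part 1 adds that *every* near-optimal network puts a vanishing share of its norm on the signal. Theorem 3.4 shows that $\kappa_\star(R)$ is optimal for each $R$.

For GWWM's networks the coin does more damage.

**Theorem 3.6 (One Coin Closes the Window below $\kappa=4$).** Take XOR with a coin of fixed size $R>1$, and the bias-free architecture (1) with $h\in[1,2)$ and $4\mid m$. Both conclusions of Theorem 3.5 hold for this architecture at every fixed $0<\kappa<4(1-R^{-2})$, under the same conditions.

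GWWM obtain generalization without uniform convergence only for $\kappa<4$. At each such $\kappa$, a coin of constant variance $R^2>4/(4-\kappa)$ removes the guarantee. By comparison, the total variance of the junk is $n/\kappa$.

**Key intuitions.** Consider XOR with biases, and fix a head. Let $D$ be the distance between the pre-activations it accepts as positive and those it accepts as negative. Using junk weights to move each training pre-activation by a length $\ell$ costs about $\kappa\ell^2$ in squared norm.

A memorizing network places its bias midway between the two sets and moves each example by $D/2$. It pays $\kappa D^2/4$.

Movement that is linear in $z$ is cheaper by a factor $1+\kappa/2$, because signal and junk weights share the work. But this movement has mean zero within each class. The movements of a random positive and a random negative example are therefore uncorrelated, so their squared lengths add. Each must have mean square $D^2/2$, twice what memorization needs. The signal pays off exactly when $1+\kappa/2>2$.

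A large coin acts as a bias whose sign varies between examples. The symmetry of the cube lets the same argument go through.

## 4 Conclusion

We have found the smallest signal-to-noise ratio at which $\ell_2$ margin maximization can learn a signal with centered classes, over all architectures with biases. For parity we have also found it for bias-free architectures in the presence of one irrelevant coordinate.

Three questions remain. Theorem 3.1 assumes $d\gtrsim n\log n$, and we do not know whether its test loss bound holds when $d/n$ is a large constant. Theorems 3.5 and 3.6 control the weights of an exact max-margin network, but do not determine its test loss. Finally, our results concern global optima, and gradient descent may stop elsewhere.

## Appendix A. Proof Overview

Appendix B replaces a network by the distribution of its training pre-activations. This changes norms by a factor $1+O(\eta)$, which is enough for every result except Theorem 3.1.

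Theorem 3.1 is an exact statement and needs an exact certificate. Duality for Definition 2.2 gives a coupling of the two signal classes. In Appendix C we lift it to a coupling of training examples whose marginals are the SVM dual weights. The SVM direction is then exactly an eigenvector of the second moment of $x_j-x_l$ under the coupling. A spectral gap absorbs all approximation errors.

Appendix D treats parity by Fourier analysis on the cube.

## Appendix B. Auxiliary Lemmas

We write every pre-activation as $Uz+gt+V\xi$. With a coin of size $R>0$, this means $W=(U,g/R,V)$. With biases, we set $t\equiv1$, $g=b$ and $R=\infty$. When $R=0$ we have $g=0$, and we omit terms involving $g$.

A *cell* is a possible value of $(z,t)$. Let $\Xi$ be the matrix with columns $\xi_j$, and put $\Gamma=\Xi^T\Xi/(d\sigma^2)$.

**Lemma B.1 (Good Event).** Let $0<\eta\le1/3$ and $d\ge cn/\eta^2$. With probability at least $1-ce^{-\eta^2n/c}$, we have $\|\Gamma-I\|\le\eta$, and each cell contains between $1-\eta$ and $1+\eta$ times its expected number of examples. Call this event $\mathcal E_\eta$.

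*Proof.* GWWM (Lemma B.1) show that there is a universal $C_0$ such that, for $d>C_0^2n$,
$$\Pr\big[\|\Gamma-I\|\le C_0\sqrt{n/d}\,\big]\ge1-3e^{-n}. \tag{2}$$
Hoeffding's inequality controls the cell counts. ∎

On $\mathcal E_\eta$, define a distribution $\nu$ on indices as follows: draw a cell from the population, then a uniform example in that cell. We have $1/(1+\eta)\le n\nu(j)\le1/(1-\eta)$. Since $(1+\eta)/(1-\eta)\le1+3\eta$, every matrix $V$ satisfies
$$\kappa\,\mathbb E_\nu\|V\xi_j\|^2\le(1+3\eta)\|V\|_F^2. \tag{3}$$

**Definition B.2 (Profile).** A *profile* is a triple $(U,g,q)$, where $q$ is a random vector with finitely many values, jointly distributed with $(z,t)$. Its pre-activation and cost are
$$p=Uz+gt+q,\qquad C=\frac{\|U\|_F^2+\|g\|^2/R^2}{\kappa}+\mathbb E\|q\|^2 .$$
It *fits* a head $G$ if $yG(p)\ge1$ always. It is *deterministic* if $q$ is a function of the cell.

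**Lemma B.3 (Transfer).** On $\mathcal E_\eta$, the following conversions preserve $U$, $g$ and $G$.

1. A network that fits $S$ gives a fitting profile with $\kappa C\le(1+3\eta)\|W\|_F^2$.
2. A deterministic fitting profile gives a network that fits $S$ with $\|W\|_F^2\le(1+3\eta)\kappa C$.

*Proof.* For part 1, take $q=V\xi_j$ with $j\sim\nu$, and use (3).

For part 2, let $q_j$ be the value of $q$ on the cell of example $j$. Put $V=[q_1,\dots,q_n](\Xi^T\Xi)^{-1}\Xi^T$. Then $V\xi_j=q_j$, and
$$\|V\|_F^2\le\frac{\sum_j\|q_j\|^2}{(1-\eta)d\sigma^2}\le(1+3\eta)\,\kappa\,\mathbb E\|q\|^2. \qquad∎$$

**Lemma B.4 (Replacement).** Let $\delta>0$. Suppose that for each profile fitting a head $G$, some deterministic profile with zero signal block fits $G$ and costs at most $C-\delta\|U\|_F^2$. Then on $\mathcal E_\eta$ both conclusions of Theorem 3.5 hold, with constant $9/(\kappa\delta)$.

*Proof.* Start with a fitting network $f$. Convert it to a profile, replace the profile, and convert back. Since $(1+3\eta)^2\le1+9\eta$, this gives a fitting network $f'$ with zero signal block and
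$$N^*\le N(f')\le N(f)+9\eta\|W\|_F^2-\kappa\delta\|U\|_F^2 .$$
Rearranging proves part 1. Taking $N(f)$ close enough to $N^*$ makes $f'$ a $10\eta$-optimal network. Its output on a test point is independent of the label, which proves part 2. ∎

## Appendix C. Proofs for General Signal Distributions

In this appendix there is no coin, and the networks have biases.

### C.1 Technical Lemmas

**Lemma C.1 (Duality).** We have $\operatorname{val}(\kappa_1)=1$ if and only if there is a coupling $\pi$ of the laws of $z$ given $y=1$ and given $y=-1$ such that, for all $u\in\mathbb R^r$ and $q:\mathcal Z\to\mathbb R$,
$$\mathbb E_\pi\big(u^T(z-z')+q(z)-q(z')\big)^2\le4\big(\|u\|^2/\kappa_1+\mathbb Eq^2\big). \tag{4}$$

*Proof.* If (4) holds, summing it over coordinates shows that every feasible point in Definition 2.2 costs at least $1$.

Conversely, suppose $\operatorname{val}(\kappa_1)=1$. The Gram matrices of cost at most $1$ form a compact convex set, on which each $\|p(z)-p(z')\|^2$ is linear. Every member has an oppositely labeled pair at squared distance at most $4$. Otherwise, scaling it down would give a feasible point of cost less than $1$.

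By the minimax theorem, there is one distribution $\pi$ on (positive, negative) pairs under which the mean squared distance is at most $4$ for all these Gram matrices. Homogeneity gives (4).

Equality holds in (4) at $(u,q)=(0,y)$. Differentiating there in an arbitrary direction $(0,q)$ gives
$$\mathbb E_\pi[q(z)-q(z')]=\mathbb E[q\mid y=1]-\mathbb E[q\mid y=-1].$$
The two classes have disjoint supports, so $\pi$ has the required marginals. ∎

**Lemma C.2 (The Linear SVM).** Fix $\eta\in(0,1/5]$. Under the conditions of Theorem 3.1 with $c$ large enough, the following holds with probability at least $1-1/n$. The event $\mathcal E_\eta$ occurs, and there are $\lambda_j\in[1-\eta,1+\eta]$ and $b_0\in\mathbb R$ such that $w=(u_0,v_0)=\frac\kappa n\sum_j\lambda_jy_jx_j$ satisfies
$$\sum_j\lambda_jy_j=0,\qquad w^Tx_j+b_0=y_j\ \text{ for all }j,\qquad\|u_0\|=O\big(\kappa\sqrt{\log n/n}\big).$$

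By the KKT conditions, $(w,b_0)$ is the hard-margin SVM. The identities also give
$$\|w\|^2=\frac\kappa n\sum_j\lambda_j\in[(1-\eta)\kappa,(1+\eta)\kappa]. \tag{5}$$

*Proof.* Put $\omega=\sqrt{n\log n/d}+\sqrt{\log n/n}$, which is small when $c$ is large. Let $Z$ be the matrix with columns $z_j$, and write $y$ for the vector of labels. By (2), we may assume $\|\Gamma^{-1}-I\|=O(\sqrt{n/d})$. Each use of Hoeffding's inequality below has failure probability at most $n^{-3}$, and there are $O(n)$ uses.

Let $\chi\in[-1,1]^n$ be independent of $\Xi$. Multiplying the columns of $\Xi$ by independent uniform signs $\varsigma_j$ preserves the law of $\Xi$ and the spectrum of $\Gamma$. It turns the $j$th entry of $(\Gamma^{-1}-I)\chi$ into
$$(\Gamma^{-1}-I)_{jj}\chi_j+\varsigma_j\sum_{l\ne j}\varsigma_l(\Gamma^{-1})_{jl}\chi_l .$$
Each row of $\Gamma^{-1}-I$ has norm $O(\sqrt{n/d})$. Hoeffding's inequality therefore gives $\|\Gamma^{-1}\chi-\chi\|_\infty=O(\omega)$. We apply this to $y$, to $\mathbf 1$, and to the rows of $Z$.

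Given $\Xi$ and the labels, the $z_j$ are independent, bounded and centered. Hoeffding's inequality gives $\|Z\Gamma^{-1}\chi\|=O(\sqrt{n\log n})$ for $\chi\in\{y,\mathbf 1\}$. It also gives $|\mathbf 1^Ty|=O(\sqrt{n\log n})$.

The Gram matrix of the inputs, divided by $d\sigma^2$, is $K=\Gamma+\frac\kappa nZ^TZ$. For $\chi\in\{y,\mathbf 1\}$ put $\zeta_\chi=\frac\kappa nZK^{-1}\chi$. Then
$$K^{-1}\chi=\Gamma^{-1}\chi-\Gamma^{-1}Z^T\zeta_\chi,\qquad\Big(I+\frac\kappa nZ\Gamma^{-1}Z^T\Big)\zeta_\chi=\frac\kappa nZ\Gamma^{-1}\chi .$$
The matrix in parentheses is at least $I$, so $\|\zeta_\chi\|=O(\kappa\sqrt{\log n/n})$. The first identity then gives $\|K^{-1}\chi-\chi\|_\infty=O(\omega)$.

Set $b_0=\mathbf 1^TK^{-1}y/\mathbf 1^TK^{-1}\mathbf 1$, which is $O(\omega)$. Define $\lambda_j$ by letting $\lambda_jy_j$ be the $j$th entry of $K^{-1}(y-b_0\mathbf 1)$. Then $\lambda_j=1+O(\omega)$, the two required identities hold, and $u_0=\zeta_y-b_0\zeta_{\mathbf 1}$. ∎

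**Lemma C.3 (Main Technical Lemma).** There is $\tau>0$ such that, for $\eta$ small enough, the following holds on the event of Lemma C.2. Some distribution $\Pi$ on pairs $(j,l)$ with $y_j=1$ and $y_l=-1$ satisfies
$$M:=\mathbb E_\Pi(x_j-x_l)(x_j-x_l)^T\preceq\frac4{\|w\|^2}\Big(I-\frac\tau8(I-\hat w\hat w^T)\Big). \tag{6}$$

*Proof.* Fix $\kappa_1\in(\kappa_0,\kappa_\star)$, and take $\pi$ from Lemma C.1. Choose $\tau\in(0,1)$ with
$$4\kappa_0/\kappa_1+6\tau\kappa_0\le4-\tau .$$

Let $\bar\lambda_j=\lambda_j/\sum_l\lambda_l$. Both $\bar\lambda$ and $\nu$ give mass $1/2$ to each class, and $\bar\lambda_j/\nu(j)\in[1-4\eta,1+4\eta]$. Hence
$$\bar\lambda=(1-4\eta)\nu+4\eta\nu',$$
where $\nu'\le2\nu$ is a distribution that also gives mass $1/2$ to each class.

Define three distributions on pairs:

- $\Pi_1$ draws $(z,z')\sim\pi$ and then an independent uniform example from each of the two cells.
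- $\Pi_2$ draws $j$ and $l$ independently from $\nu$ conditioned on their respective labels.
- $\Pi_3$ does the same with $\nu'$.

Put $\Pi=(1-4\eta)\big((1-\tau)\Pi_1+\tau\Pi_2\big)+4\eta\Pi_3$. Its marginals are $\bar\lambda$ conditioned on each label.

*The SVM direction is an eigenvector.* Every pair has $w^T(x_j-x_l)=2$. By (5),
$$Mw=2\,\mathbb E_\Pi(x_j-x_l)=4\sum_j\bar\lambda_jy_jx_j=\frac{4}{\|w\|^2}\,w .$$

*The other eigenvalues are smaller.* Take a unit vector $(u,v)$ in the hyperplane $\mathbb E_\nu[y_jv^T\xi_j]=0$. Put $q_j=v^T\xi_j$, $p_j=u^Tz_j+q_j$ and $Q=\mathbb E_\nu q_j^2$. We claim that
$$\begin{aligned}
\mathbb E_{\Pi_1}(p_j-p_l)^2&\le4\|u\|^2/\kappa_1+4Q,\\
\mathbb E_{\Pi_2}(p_j-p_l)^2&\le2\,\mathbb E_\nu p_j^2\le6\|u\|^2+3Q,\\
\mathbb E_{\Pi_3}(p_j-p_l)^2&\le8\,\mathbb E_\nu p_j^2\le16\|u\|^2+16Q .
\end{aligned}$$
For the first line, apply (4) to the cell averages $\bar q$ of the $q_j$. Fluctuations within cells add exactly $2(Q-\mathbb E\bar q^2)$. The second line uses that $p_j$ has the same $\nu$-mean in both classes. The third uses $\nu'\le2\nu$.

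By (3), $\kappa Q\le(1+3\eta)\|v\|^2$. The choice of $\tau$ now gives
$$\kappa\,\mathbb E_\Pi(p_j-p_l)^2\le(4-\tau)(\|u\|^2+\kappa Q)+64\eta(\kappa_0\|u\|^2+\kappa Q)\le4-\tau+O(\eta).$$
For small $\eta$, (5) shows that the quadratic form of $M$ is at most $(4-\tau/2)/\|w\|^2$ on unit vectors in this hyperplane. By the Courant–Fischer theorem, the second largest eigenvalue of $M$ obeys the same bound. So $4/\|w\|^2$ is the largest eigenvalue, and (6) follows. ∎

### C.2 Proofs of Main Results

**Proof of Theorem 3.1.** Work on the event of Lemma C.3. This event does not refer to an architecture.

Let $f(x)=G(Wx+b)$ fit $S$. Among its training pre-activations, let $p_+$ and $p_-$ be a closest pair with labels $+1$ and $-1$. Define a new first layer by
$$W'x+b'=\frac{p_++p_-}2+\frac{p_+-p_-}2\,(w^Tx+b_0).$$
It sends every positive example to $p_+$ and every negative example to $p_-$. With the same head, it therefore fits $S$. By (6),
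$$\|W'\|_F^2=\frac{\|w\|^2}4\|p_+-p_-\|^2\le\frac{\|w\|^2}4\operatorname{tr}(WMW^T)\le\|W\|_F^2-\frac\tau8\|W-W\hat w\hat w^T\|_F^2 .$$
Since $\|W'\|_F^2+\operatorname{pen}(G)\ge N^*$, part 1 follows.

For part 2, a test point has $w^Tx=u_0^Tz+v_0^T\xi$. The variable $v_0^T\xi/(\sigma\|v_0\|)$ is one coordinate of a uniform point on the sphere of radius $\sqrt d$. Its density is unimodal and bounded by $1$. Shifting such a density by $a$ moves it by at most $|a|$ in total variation.

Thus, given either label, the law of $w^Tx$ is within $\|u_0\|/(\sigma\|v_0\|)$ of the law of $v_0^T\xi$. Every function of $w^Tx$ has loss at least $1/2$ minus this quantity. Lemma C.2 and (5) give $\|v_0\|^2\ge\kappa/2$ for large $n$, so
$$\frac{\|u_0\|}{\sigma\|v_0\|}=O\Big(\sqrt{\frac{\kappa\log n}{n\sigma^2}}\Big)=O\Big(\sqrt{\frac{\log n}{d\sigma^4}}\Big). \qquad∎$$

**Proof of Theorem 3.2.** Work on $\mathcal E_\eta$ for a small constant $\eta$. Take a minimizer in Definition 2.2, and let $P_+=\{p(z):y(z)=1\}$. The minimizer is a deterministic profile that fits the head
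$$G(p)=\max\{-1,\ 1-\operatorname{dist}(p,P_+)\}.$$
By Lemma B.3, $N^*\le(1+3\eta)\kappa\operatorname{val}(\kappa)$.

Now let $f$ be any $\epsilon$-optimal network, with $\epsilon\le1$. Its profile satisfies $\mathbb E\|q\|^2\le(1+\epsilon)(1+3\eta)^2\operatorname{val}(\kappa)$. Pair a test point with a uniform training example in the same cell. Since the head is $1$-Lipschitz,
$$yf(x)\ge1-\|q\|-\|V\xi\|.$$
Also $\mathbb E\|V\xi\|^2=\sigma^2\|V\|_F^2\le4n/d$. Taking expectations proves the first claim when $\epsilon$, $\eta$ and $n/d$ are small.

For $\theta$ uniform on $[-1,1]$, the mean of $\mathcal L(f-\theta)$ is $\frac12(1-\mathbb E[yf(x)])$. This proves the second claim. ∎

**Proof of Proposition 3.3, part 1.** Taking $q=0$ and $U$ a large fixed multiple of the identity gives $\operatorname{val}(\kappa)=O(1/\kappa)$. So $\kappa_\star$ is finite.

For the lower bound, take the product coupling and put $\tilde q=q-\mathbb E[q\mid y]$. The left side of (4) equals
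$$4(\mathbb E[yq])^2+2\,\mathbb E(u^Tz+\tilde q)^2\le2u^T(\Sigma_++\Sigma_-)u+4\,\mathbb Eq^2 .$$
Thus (4) holds with $\kappa_1=2/\|\Sigma_++\Sigma_-\|$.

For the upper bound, let $\kappa_1<\kappa_\star$ and substitute $q(z)=\pm y(z)\,u^Tz$ in (4). This gives $\pm u^T(\Sigma_+-\Sigma_-)u\le2\|u\|^2/\kappa_1$ for every $u$. ∎

## Appendix D. Proofs for the Parity Problem

### D.1 Technical Lemmas

Put
$$\alpha=\frac\kappa{r+\kappa},\qquad\beta=\frac{\kappa R^2}{1+\kappa R^2},$$
with $\beta=1$ when $R=\infty$. For $\kappa>0$, clearing denominators shows that $r\alpha-(r-1)\beta$ has the same sign as $\kappa-\kappa_\star(R)$.

Given a profile, write $Uz=\sum_iu_is_i$, so that $\|U\|_F^2=r\sum_i\|u_i\|^2$. The variables $s_1,\dots,s_r,t$ are orthonormal. Decompose
$$p=As+Bt+\Delta,$$
where $A$ has columns $A_i=\mathbb E[ps_i]$ and $B=\mathbb E[pt]$. Put $\rho=\mathbb E\|\Delta\|^2$.

A *random edge* is a pair $(s,s')$ in which $s$ is uniform and $s'$ differs from $s$ in one uniformly chosen coordinate. Its endpoints have opposite labels.

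**Lemma D.1.** Every profile satisfies
$$C=\mathbb E\|p\|^2+\sum_i\Big(\frac{\|u_i\|^2}\alpha-2u_i^TA_i\Big)+\frac{\|g\|^2}\beta-2g^TB \tag{7}$$
and
$$C=(1-\alpha)\|A\|_F^2+(1-\beta)\|B\|^2+\rho+\frac1\alpha\sum_i\|u_i-\alpha A_i\|^2+\frac1\beta\|g-\beta B\|^2. \tag{8}$$
When $R=0$, the terms involving $g$ are omitted. If oppositely labeled values of $p$ are always at distance at least $2$, then
$$\|A\|_F^2+r\rho\ge r. \tag{9}$$

*Proof.* Expand $\mathbb E\|q\|^2=\mathbb E\|p-Uz-gt\|^2$, and use $1+r/\kappa=1/\alpha$ and $1+1/(\kappa R^2)=1/\beta$. This gives (7). Completing squares, with $\mathbb E\|p\|^2=\|A\|_F^2+\|B\|^2+\rho$, gives (8).

For (9), draw $t$ and a random edge. Then draw $p$ and $p'$ independently from the conditional laws in the cells $(s,t)$ and $(s',t)$. We have
$$p-p'=A(s-s')+(\Delta-\Delta').$$
By symmetry, the expected inner product of the two terms is $2\,\mathbb E[\Delta^TA(s-s')]=\frac4r\mathbb E[\Delta^TAs]=0$. Hence $4\le\mathbb E\|p-p'\|^2\le\frac4r\|A\|_F^2+4\rho$. ∎

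The *signal profile* is the deterministic profile with $Uz=\alpha s$, $g=0$ and $p=s$. By (8), its cost is $r(1-\alpha)=r^2/(r+\kappa)$.

### D.2 Proofs of Main Results

**Proof of Proposition 3.3, part 2.** The signal profile is feasible in Definition 2.2, and costs less than $1$ when $\kappa>r(r-1)$.

At $\kappa=r(r-1)$ we have $1-\alpha=1/r$. Every feasible point is a profile with $g=0$. By (8) and (9), its cost is at least $\|A\|_F^2/r+\rho\ge1$. ∎

**Proof of Theorem 3.4.** Since $(r-1)\beta<r\alpha$, we can choose $\beta'\in[\beta,1]$ with $\beta'>\alpha$ and $(r-1)\beta'<r\alpha$. If $R=0$ and $\kappa\le1$, take $\beta'=(1+1/r)\alpha$.

The quantities $\alpha$, $\beta'-\alpha$ and $r\alpha-(r-1)\beta'$ are then $\Theta(\kappa)$, and $\beta=O(\kappa)$. The implied constants in this proof may depend on $r$, $R$ and $\kappa$. When $R=0$ and $\kappa\le1$, they depend only on $r$.

Let $\theta$ be a small constant. Work on $\mathcal E_\eta$ with $\eta=\theta^2\kappa$, and take an $\eta$-optimal network. The signal profile fits $G_r$. By Lemma B.3, the network has $\|V\|_F^2=O(\kappa)$, and its profile has
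$$C\le r(1-\alpha)+O(\theta^2\kappa).$$

*Step 1: the profile is almost linear.* A value of $p$ fits $G_r$ exactly when all $|p_k|\ge1$ and the product of their signs is $y$. Hence $\mathbb E\|p\|^2\ge r$. Oppositely labeled values differ in the sign of some coordinate, so (9) also holds. We have the identity
$$\begin{aligned}
&(1-\alpha)\|A\|_F^2+(1-\beta')\|B\|^2+\rho-r(1-\alpha)\\
&\qquad=(1-\beta')\big(\mathbb E\|p\|^2-r\big)+(\beta'-\alpha)\big(\|A\|_F^2+r\rho-r\big)+\big(r\alpha-(r-1)\beta'\big)\rho .
\end{aligned}$$
The three terms on the right are nonnegative. By (8) and $\beta'\ge\beta$, each of them is $O(\theta^2\kappa)$, as are the last two terms of (8). Therefore
$$\rho=O(\theta^2),\quad\|A\|_F^2\le r+O(\theta^2),\quad\|u_i-\alpha A_i\|=O(\alpha\theta),\quad\|g-\beta B\|=O(\alpha\theta). \tag{10}$$

*Step 2: $A$ is almost a signed permutation.* In each cell $(s,1)$, choose a value $H(s)$ of $p$ with the smallest $\|\Delta\|$. Each such cell has probability at least $2^{-r-1}$, so $H(s)=As+B+O(\theta)$.

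Across an edge in direction $i$, we have $H(s)-H(s')=2s_iA_i+O(\theta)$. Some coordinate $k$ changes sign across this edge, and so changes by at least $2$. The $k$th entry of $A_i$ thus has magnitude at least $1-O(\theta)$.

This holds for all $r$ columns, so (10) gives $\|A_i\|\le1+O(\theta)$. Each column therefore has exactly one large entry. Its position $k(i)$ is the coordinate that changes sign on every edge in direction $i$.

On such an edge, the two values of coordinate $k(i)$ have opposite signs, have magnitude at least $1$, and differ by $2+O(\theta)$. Hence
$$H_{k(i)}(s)=\pm s_i+O(\theta)\quad\text{for all }s,$$
with a sign depending only on $i$. In particular, distinct $i$ have distinct $k(i)$.

It follows that $H(s)=Ts+O(\theta)$ for a signed permutation matrix $T$. The entries of $Ts$ have product $y$, since they have the same signs as those of $H(s)$. Comparing Fourier coefficients gives $A=T+O(\theta)$ and $B=O(\theta)$.

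*Step 3: the test loss.* By (10), a test point has pre-activation $\alpha(Ts+O(\theta))+V\xi$. For small $\theta$, it is classified correctly unless $\|V\xi\|_\infty\ge\alpha/2$. The spherical tail bound $\Pr[|v^T\xi|\ge a]\le2\exp(-a^2/(2\sigma^2\|v\|^2))$ gives
$$\mathcal L(f)\le2r\exp\Big(-\frac{\alpha^2}{8\sigma^2\|V\|_F^2}\Big)\le2r\exp\Big(-\frac\kappa{c\sigma^2}\Big).$$
Finally, $\kappa/\sigma^2=n/(d\sigma^4)$. ∎

**Proof of Theorem 3.5.** We verify the hypothesis of Lemma B.4. Put $\alpha_1=(1-1/r)\beta$. Since $\kappa<\kappa_\star(R)$, we have $\alpha_1>\alpha$, so $\delta=\frac1r(1/\alpha-1/\alpha_1)$ is positive.

Take a profile that fits $G$. Completing squares in (7), with $\alpha_1$ in place of $\alpha$, gives
$$C-\delta\|U\|_F^2\ge\mathbb E\|p\|^2-\alpha_1\|A\|_F^2-\beta\|B\|^2. \tag{11}$$

We choose a replacement at random. For every cell, draw a representative $H(s,t)$ from the conditional law of $p$. Independently, draw one random edge $(s,s')$. For each $t$, the points $ts$ and $ts'$ have opposite labels. Let $p'(y,t)$ be whichever of $H(ts,t)$ and $H(ts',t)$ belongs to label $y$.

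For every outcome of these choices, $p'$ is a function of $(y,t)$ that fits $G$. Put
$$B'=\mathbb E_{y,t}[p't]=\frac14\sum_{t=\pm1}t\big(H(ts,t)+H(ts',t)\big).$$
Make $p'$ a deterministic profile with zero signal block and $g'=\beta B'$. By (7), its cost is
$$C'=\mathbb E_{y,t}\|p'\|^2-\beta\|B'\|^2 .$$

We now average over the random choices. The points $ts$ and $ts'$ are uniform, so the first term averages to $\mathbb E\|p\|^2$.

For the second term, let $\bar p(s,t)$ be the mean of $p$ in the cell $(s,t)$, and define
$$\psi(s)=\frac12\sum_{t=\pm1}t\,\bar p(ts,t).$$
Given the edge, $B'$ has mean $\frac12(\psi(s)+\psi(s'))$. The Fourier coefficients of $\psi$ include $\hat\psi_\emptyset=B$ and $\hat\psi_{\{i\}}=A_i$. A character indexed by $J\subseteq[r]$ has correlation $1-2|J|/r$ across a random edge, and distinct characters are uncorrelated across it. Jensen's inequality therefore gives
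$$\mathbb E\|B'\|^2\ge\sum_{J\subseteq[r]}\Big(1-\frac{|J|}r\Big)\|\hat\psi_J\|^2\ge\|B\|^2+\Big(1-\frac1r\Big)\|A\|_F^2 .$$

So the mean of $C'$ is at most the right side of (11). Some outcome has $C'\le C-\delta\|U\|_F^2$, as required. ∎

**Proof of Theorem 3.6.** We again verify the hypothesis of Lemma B.4, this time with
$$\delta=\frac1\kappa-\frac14-\frac1{\kappa R^2}>0.$$
Rotate the signal so that the positive class has $z=(\pm1,0)$ and the negative class has $z=(0,\pm1)$. For $a,g\in\mathbb R$, define
$$F_\pm(a)=\max_{q\in\mathbb R}\{\pm\phi(a+q)-q^2\},\qquad\Psi_\pm(g)=\tfrac12\big(F_\pm(g)+F_\pm(-g)\big),$$
$$\Lambda(g)=\tfrac12\Psi_+(g)+\tfrac12\Psi_-(g)-\frac{g^2}{\kappa R^2}.$$
These functions are continuous, $F_-\le0$, and $F_+(a)=O(1+|a|^h)$. Since $h<2$, the function $\Lambda$ attains a maximum $\Lambda^*$, and $\Lambda^*\ge\Lambda(0)=F_+(0)/2>0$.

We need two facts about $F_-$. First, it is concave, being a partial maximum of a jointly concave function. Second, it vanishes on $(-\infty,0]$, and so
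$$\Psi_-(g)+\frac{g^2}2=\frac12\max_{p\ge0}\big\{2|g|p-p^2-\phi(p)\big\}$$
is convex in $g$. The second fact implies, for every $a$,
$$\Psi_-(g)\le\frac12\sum_\pm\Psi_-(g\pm a)+\frac{a^2}2. \tag{12}$$

Consider a unit with positive output sign in an arbitrary profile. Let its signal weights be $u=(u_1,u_2)$, its coin coefficient $g$, and its displacement $q$. Its contribution to $\mathbb E[yG(p)]-C$ is
$$\begin{aligned}
&\mathbb E\big[y\,\phi(u^Tz+gt+q)-q^2\big]-\frac{\|u\|^2+g^2/R^2}\kappa\\
&\qquad\le\frac14\sum_\pm\Psi_+(g\pm u_1)+\frac12\Psi_-(g)-\frac{\|u\|^2+g^2/R^2}\kappa\\
&\qquad\le\frac12\sum_\pm\Lambda(g\pm u_1)+\Big(\frac14+\frac1{\kappa R^2}\Big)u_1^2-\frac{\|u\|^2}\kappa\\
&\qquad\le\Lambda^*-\delta\|u\|^2 .
\end{aligned}$$
The first inequality maximizes over $q$ pointwise and removes $u_2$ by concavity of $F_-$. The second uses (12). Units with negative output sign obey the same bound, after exchanging the classes. Summing over units gives
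$$\mathbb E[yG(p)]-C\le m\Lambda^*-\delta\|U\|_F^2. \tag{13}$$

A positive unit attains $\Lambda^*$ by taking $u=0$, a maximizer $g$ of $\Lambda$, and the maximizing displacements. Call its pre-activation $p^*(y,t)$.

Form a profile with $m/4$ copies of each of four units: the positive units $p^*(y,t)$ and $p^*(y,-t)$, and the negative units $p^*(-y,t)$ and $p^*(-y,-t)$. This profile is deterministic and has zero signal block. Its margin $yG(p)$ takes the same value $\gamma$ in every cell. Its cost $C'$ satisfies $\gamma-C'=m\Lambda^*$, so $\gamma>0$.

By (13), every profile whose margin is at least $\gamma$ everywhere has $C'\le C-\delta\|U\|_F^2$. Multiplying all profiles by $\gamma^{-1/h}$ turns margin $\gamma$ into margin $1$ and preserves this inequality. Lemma B.4 completes the proof. ∎
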